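# Reaching the Global Bethe Optimum with a Sum-Product Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-product belief propagation (BP) is meant to minimize the Bethe free energy, but on loopy graphs it can oscillate or settle in a poor local minimum. Tarlow, Givoni, Zemel and Frey (2011) showed that scheduling and damping remove these failures at zero temperature, for binary submodular energies. At positive temperature, the strongest comparable guarantee covers ferromagnets whose fields all have the same sign (Koehler, 2019).

We prove that on every connected Ising model with a nonzero field, frustrated or not, some schedule and damping takes BP from uniform messages to a global minimum of the Bethe free energy. For attractive models with arbitrary fields we prove more. The evidence can be present from the start, and a schedule of polynomial length, computed by graph cuts, traps the messages between the global optima of two slightly perturbed models. When the optimum is unique and the perturbation is small enough, undamped BP then converges to it. The main tool is a reflection principle for BP messages.

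## 1 Introduction

Loopy belief propagation is a standard method for approximate marginal inference. Its fixed points are the stationary points of the Bethe free energy (Yedidia, Freeman & Weiss, 2005), and the global minimum of that function defines the Bethe approximation. BP need not find this minimum. It may converge to another fixed point, and a minimum may be unstable however heavily the updates are uniformly damped (Heskes, 2002).

For max-product, Tarlow et al. (2011) traced such failures to the choice of schedule and damping. On binary submodular energies, a scheduler that follows augmenting paths always leads to an optimal fixed point. Their argument needs both submodularity and zero temperature, because it relies on factors passing message increments without loss.

We ask whether the same conclusion holds for sum-product, and obtain two results.

**(a) All Ising models.** On every connected Ising model with a nonzero field, BP can be scheduled and damped so that it converges geometrically from uniform messages to a global Bethe optimum (Theorem 1). There is no restriction on the graph, the signs of the couplings or the temperature. As in Tarlow et al., the scheduler controls the messages leaving unary factors. This is an existence theorem: the schedule is built from the optimum.

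**(b) Attractive models.** With positive couplings and arbitrary fields, the scheduler need not control the unary messages. For a tolerance $\delta$, graph cuts produce in polynomial time a schedule that confines BP between the global optima for the fields $h-\delta$ and $h+\delta$. If the optimum is unique and $\delta$ is small enough, undamped BP finishes the job (Theorem 2).

Result (b) rests on a structural fact. Messages growing from zero toward a fixed point can get stuck below it. We show that reflecting the rest of the journey through a suitable stuck point leads to another fixed point that is at least as good. A unique global optimum therefore never lies behind such a barrier. This is special to two labels: both results fail for the three-label Potts model.

## 2 Background and Notation

**Ising Models:** Let $(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes and $m$ edges. Node $i$ has neighbors $\mathcal N(i)$ and degree $d_i$. We consider

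$$
P(x)\propto\exp\Big(\sum_i h_ix_i+\sum_{ij\in\mathcal E}J_{ij}x_ix_j\Big),\qquad x\in\{-1,1\}^n,
$$

with all $J_{ij}\neq0$. Every strictly positive binary pairwise model can be written in this form, one component at a time, and "uniform messages" always refers to this form. The model is *attractive* if all $J_{ij}>0$. Put

$$R=1+\max_i\Big(|h_i|+\sum_{j\in\mathcal N(i)}|J_{ij}|\Big).$$

Inequalities between vectors, minima $\wedge$ and maxima $\vee$ are coordinatewise, and $a^+=\max(a,0)$.

### 2.1 Sum-Product Belief Propagation

For a directed edge $e=i\to j$, with reverse $\bar e$, write the message from factor $ij$ to $x_j$ as $\exp(u_ex_j)$. Write the message from the unary factor at $i$ as $\exp(g_ix_i)$. The sum-product rule proposes the value $h_i$ for $g_i$. For $u_e$ it proposes

$$
T_e(u)=f_e(C_e(u)),\qquad C_e(u)=g_i+\sum_{k\in\mathcal N(i)\setminus j}u_{k\to i},
$$

where

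$$
f_e(z)=\operatorname{artanh}(\tanh J_{ij}\tanh z),\qquad f_e'(z)=\frac{\sinh 2J_{ij}}{\cosh 2J_{ij}+\cosh 2z}.\tag{1}
$$

Thus $f_e$ is an odd contraction and $|f_e''|\le2$. If $J_{ij}>0$, it is increasing, and strictly concave on $[0,\infty)$. All our messages satisfy $|u_e|<|J_{ij}|$, and we write $\nu_e=\nu_e(u)=f_e^{-1}(u_e)$.

**Definition 1 (Scheduled and Damped BP).** A run starts from $u=0$ and $g=0$. At each step, some set of messages is chosen, and each is replaced by a value between its current value and its proposal, endpoints included. A run has *fixed evidence* if instead $g=h$ from the start.

For binary variables, damping probabilities and damping their logarithms permit the same steps. *Strict BP* is the iteration $u\leftarrow T(u)$ with $g=h$. A *fixed point* always means a fixed point of Strict BP. Its beliefs have means $\tanh b_i$, where $b_i=h_i+\sum_k u_{k\to i}$.

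### 2.2 The Bethe Free Energy

We use the reduced form of Welling and Teh (2001). For means $y\in[-1,1]^n$,

$$
F(y)=\sum_{ij}F_{ij}(y_i,y_j)+\sum_i(d_i-1)H(y_i)-\sum_ih_iy_i .
$$

Here $H(y_i)$ is the entropy of a spin with mean $y_i$. The term $F_{ij}$ is the minimum of $-J_{ij}\mathbb E[x_ix_j]$ minus the joint entropy, over pair distributions with means $y_i,y_j$. In particular $F_{ij}(-y_i,-y_j)=F_{ij}(y_i,y_j)$.

For $y=\tanh b$, the minimizing pair distribution is proportional to $\exp(J_{ij}x_ix_j+\nu_{i\to j}x_i+\nu_{j\to i}x_j)$, where

$$
b_i=\nu_{i\to j}+u_{j\to i},\qquad b_j=\nu_{j\to i}+u_{i\to j},\qquad u_e=f_e(\nu_e).\tag{2}
$$

These equations have a unique solution because $f_e$ is a contraction. Differentiating them gives

$$
d\nu_{i\to j}=\frac{db_i-f_e'(\nu_{j\to i})\,db_j}{q_{ij}},\qquad q_{ij}=1-f_e'(\nu_{i\to j})f_e'(\nu_{j\to i})>0 .\tag{3}
$$

Since $\partial F_{ij}/\partial y_i=\nu_{i\to j}$, the function $F_{ij}$ is submodular when $J_{ij}>0$ and supermodular when $J_{ij}<0$. Moreover, $F$ is analytic in the open cube, with

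$$
\frac{\partial F}{\partial y_i}=b_i-h_i-\sum_{k\in\mathcal N(i)}u_{k\to i}.\tag{4}
$$

So minimizers of $F$ are interior, and (2) identifies stationary points with fixed points. We call a fixed point *optimal* if its means minimize $F$ globally.

## 3 Capped Belief Propagation

Both of our schedules have two phases and use one damping rule. Given a target $\hat u$, the *capped update* of $e$ is

$$
u_e\leftarrow\operatorname{median}\big(u_e,\;T_e(u),\;\hat u_e\big).
$$

It follows the proposal toward the target and stops there, so it is permitted by Definition 1. A *sweep* updates a set of messages in parallel.

### 3.1 Arbitrary Couplings

The substitution $x_i\mapsto s_ix_i$, with $s_i=\pm1$, changes the signs of fields, couplings, messages and beliefs. It preserves runs of BP and values of $F$.

**Definition 2.** A fixed point $u^*$ is *anchored* if, after some such substitution, all $b_i^*\ge0$ and every connected component of $(\mathcal V,\{ij:J_{ij}>0\})$ contains a node with $h_i>0$.

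Fix an anchored $u^*$ and make this substitution. Let $\mathcal P=\{e:u_e^*>0\}$. Call $i\to j\in\mathcal P$ *opposed* if $h_i<0$, or if $u^*_{k\to i}<0$ for some $k\ne j$. Let $\mathcal T$ be a breadth-first forest of the positive-coupling graph, rooted at the nodes with $h_i>0$ and directed away from them.

> **Algorithm 1** (target $u^*$)
>
> *Phase 1.* Send the unary messages with $h_i>0$. Sweep over $\mathcal P\cup\mathcal T$, using capped updates on $\mathcal P$ and undamped updates on $\mathcal T\setminus\mathcal P$. Repeat until all messages in $\mathcal P$ are positive and all opposed messages equal their targets.
>
> *Phase 2.* Send the remaining unary messages. Repeat capped sweeps over all directed edges.

### 3.2 Attractive Models with Fixed Evidence

Let $u^t$, $\nu^t$ and $b^t$ describe an optimal fixed point for the fields $h_i+t$. If there are several, choose one that minimizes $\sum_eu_e$ when $t\le 0$ and maximizes it when $t>0$. For $|t|\le1$, all entries of $\nu^t$ and $b^t$ lie in $[-R,R]$.

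> **Algorithm 2** (fixed evidence, tolerance $0<\delta\le1$)
>
> *Target.* Use graph cuts to find $\hat u$ with $u^{-\delta}\le\hat u\le u^{\delta}$ (Lemma 8).
>
> *Phase 1.* While some edge $e$ satisfies one of the following, apply a capped update to it:
> - $u_e<\hat u_e$ and $C_e(u)\ge\nu_e(u)+\delta$;
> - $u_e>\hat u_e$ and $C_e(u)\le\nu_e(u)-\delta$.
>
> *Phase 2.* Run Strict BP.

## 4 Analysis for Arbitrary Couplings

We first show that Algorithm 1 can be aimed at an optimum.

**Lemma 1 (Anchored Optima).** *If $h\ne0$, some optimal fixed point is anchored.*

*Proof.* Consider pairs $(y,s)$ in which $y$ minimizes $F$, $s\in\{\pm1\}^n$, and $s_iy_i\ge0$ for all $i$. Choose one that maximizes the count

$$\#\{ij:J_{ij}s_is_j>0\}+\#\{i:h_is_i>0\},$$

and substitute so that $s=\mathbf 1$. Suppose a component $S$ of the positive-coupling graph has no positive field. Negate both $y$ and $s$ on $S$.

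The node entropies and the edge terms inside $S$ are unchanged, and the field term does not increase. An edge leaving $S$ has $J_{ij}<0$, so supermodularity and symmetry give

$$
2F_{ij}(-y_i,y_j)=F_{ij}(-y_i,y_j)+F_{ij}(y_i,-y_j)\le F_{ij}(y_i,y_j)+F_{ij}(-y_i,-y_j)=2F_{ij}(y_i,y_j).
$$

The new $y$ is therefore a minimizer.

No counted edge or field is lost, and every edge leaving $S$ is gained. If there is no such edge, then $S=\mathcal V$ and some nonzero field is gained. This contradicts maximality. ∎

For the rest of this section, $u^*$ is anchored and $b^*\ge0$.

**Lemma 2 (Signs of the Target).** *Let $e=i\to j$.*

1. *If $J_{ij}<0$, then $u_e^*\le0$.*
2. *If $J_{ij}>0$ and $u_e^*\le0$, then $b_j^*\ge b_i^*$, with strict inequality if $u_e^*<0$.*

*Proof.* In the first case $\tilde f=-f_e$ is an increasing odd contraction. By (2) and $b^*\ge0$,

$$\nu^*_e\ge\tilde f(\nu^*_{\bar e})\ge\tilde f(\tilde f(\nu_e^*)).$$

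This forces $\nu_e^*\ge0$, so $u_e^*\le0$.

In the second case $\nu_e^*\le0$, so $u^*_{\bar e}=b_i^*-\nu_e^*\ge0$. By (2),

$$b_j^*-b_i^*=(\nu^*_{\bar e}-u^*_{\bar e})-(\nu_e^*-u_e^*).$$

The claim follows because $z-f_e(z)$ has the sign of $z$. ∎

**Lemma 3 (Growth).** *Phase 1 of Algorithm 1 terminates.*

*Proof.* Assume $\mathcal P\neq\emptyset$. By Lemma 2, Phase 1 updates only edges with positive couplings. Its sweeps are thus monotone maps, and the messages are nonnegative and nondecreasing.

We first show that every message in $\mathcal P$ becomes positive. If $i\to j\in\mathcal P$, then either $h_i>0$ or $k\to i\in\mathcal P$ for some $k\ne j$. Tracing backward, we reach either a positive field or a closed nonbacktracking walk in $\mathcal P$. In the latter case, take the node of least depth in $\mathcal T$ on that closed walk. Its path from the root joins the walk without backtracking. In both cases, a nonbacktracking walk in $\mathcal P\cup\mathcal T$ leads from a positive field to $i\to j$, and positivity propagates along it.

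Hence at some time $u_e\ge t_0u_e^*$ on $\mathcal P$, for some $t_0\in(0,1)$. Whenever $u\ge tu^*$ on $\mathcal P$, with $0<t\le1$, every $e=i\to j\in\mathcal P$ satisfies

$$
C_e(u)\ \ge\ h_i^++t\sum_{k\ne j}(u^*_{k\to i})^+\ \ge\ t\nu_e^*.\tag{5}
$$

One more sweep therefore improves $t$ to

$$G(t)=\min_{e\in\mathcal P}\frac{f_e(t\nu_e^*)}{f_e(\nu_e^*)}.$$

The function $G$ is concave, $G(1)=1$, and $G(t_0)>t_0$ by strict concavity of $f_e$. So for $t\in[t_0,1]$,

$$
1-G(t)\le\frac{1-G(t_0)}{1-t_0}\,(1-t),\tag{6}
$$

and $t\to1$ geometrically. For an opposed edge, the middle expression in (5) tends to a value strictly above $\nu_e^*$. That edge reaches its cap after finitely many sweeps. ∎

This brings us to the first main result.

**Theorem 1 (Reachability of the Global Optimum).** *For every anchored fixed point $u^*$, Algorithm 1 converges geometrically to $u^*$. Consequently, on every connected Ising model with $h\ne0$, scheduled and damped BP can be made to converge from uniform messages to a global minimum of the Bethe free energy.*

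*Proof.* When Phase 2 starts, $u_e\le u_e^*$ on $\mathcal P$ and $u_e\ge u_e^*$ elsewhere. Capped updates preserve these inequalities. We treat three classes of edges in turn.

**Case 1: edges in $\mathcal P$.** Opposed edges stay at their targets. An unopposed edge $i\to j$ has $h_i\ge0$, and its inputs outside $\mathcal P$ have target zero, so they are nonnegative. Thus (5) still holds for it. By (6), the errors on $\mathcal P$ decay geometrically.

**Case 2: negative couplings.** Here $f_e$ is a decreasing contraction. After a sweep from $u$, the error on $e=i\to j$ is at most

$$(T_e(u)-u_e^*)^+\le\sum_{k\ne j}(u^*_{k\to i}-u_{k\to i})^+.$$

Only edges in $\mathcal P$ contribute, so this also decays geometrically.

**Case 3: positive couplings outside $\mathcal P$.** An edge outside $\mathcal T$ with target zero never moves. Let $\mathcal Q$ consist of the remaining edges in this class.

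By Lemma 2, $b^*$ is nondecreasing along edges of $\mathcal Q$, and strictly increasing along those with negative targets. The other edges of $\mathcal Q$ belong to $\mathcal T$. So $\mathcal Q$ has no directed cycle.

After a sweep, the error on $i\to j\in\mathcal Q$ is at most $\sum_{k\ne j}(u_{k\to i}-u^*_{k\to i})^+$. This involves only edges from Case 2 and predecessors in $\mathcal Q$. Induction in topological order gives geometric decay.

The final assertion follows from Lemma 1. ∎

The rate depends on the model. The hypothesis $h\neq0$ cannot be dropped, since for $h=0$ no update changes the uniform messages.

## 5 Analysis with Fixed Evidence

In this section the model is attractive and $g=h$, so $T$ is monotone.

Anchoring is no longer enough. Take the complete graph $K_4$ with equal couplings, $\tanh J>1/2$, and fields $-\epsilon$. Attach a leaf with field $\epsilon/2$. For small $\epsilon$, the stable positive fixed point of the zero-field model persists and is anchored. Yet with fixed evidence, no message inside $K_4$ ever becomes positive. We must use optimality to exclude barriers of this kind.

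### 5.1 A Message View of the Free Energy

Define the *gap* $\gamma_e(u)=C_e(u)-\nu_e(u)$, which has the sign of $T_e(u)-u_e$. Call $u$ a *supersolution* if $T(u)\le u$. The dual Bethe functional is

$$
\Phi(u)=\sum_i\log2\cosh\Big(h_i+\sum_ku_{k\to i}\Big)+\sum_{ij}\log Z_{ij}-\sum_e\log2\cosh(\nu_e+u_{\bar e}),
$$

where $Z_{ij}=\sum_{x_i,x_j}\exp(J_{ij}x_ix_j+\nu_{i\to j}x_i+\nu_{j\to i}x_j)$. At a fixed point, substituting (2) gives $\Phi=-F$.

Because $\partial\log Z_{ij}/\partial\nu_e=\tanh(\nu_e+u_{\bar e})$, the derivatives through $\nu$ cancel. What remains is

$$
\frac{\partial\Phi}{\partial u_{\bar e}}=\rho_e(u):=\int_0^{\gamma_e(u)}\operatorname{sech}^2\big(\nu_e(u)+u_{\bar e}+z\big)\,dz .\tag{7}
$$

The next observation follows Koehler (2019).

**Lemma 4 (Descent).** *$\Phi$ does not decrease along a nonincreasing path of supersolutions. For every supersolution $w$, there is a fixed point $\tilde w\le w$ with $\Phi(\tilde w)\ge\Phi(w)$.*

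*Proof.* The first claim is immediate from (7). The iterates $w_k=T^k(w)$ decrease to a fixed point. Any $z$ with $w_{k+1}\le z\le w_k$ satisfies $T(z)\le w_{k+1}\le z$. So the polygonal path through the iterates consists of supersolutions. ∎

### 5.2 The Reflection Principle

Fix a fixed point $u^*$. Put $\ell=u^*\wedge0$ and $\mathcal P=\{e:u^*_e>0\}$. In the box $[\ell,u^*]$, only the coordinates in $\mathcal P$ vary, and they are nonnegative.

A *rising path* from $v\in[\ell,u^*]$ is a continuous nondecreasing path from $v$ to $u^*$, each point $w$ of which satisfies $\gamma_e(w)\ge0$ whenever $w_e>v_e$.

**Lemma 5 (Reflection).** *Let $v\in[\ell,u^*]$ be a supersolution from which there is a rising path. Then $2v-u^*$ is a supersolution, and*

$$\Phi(2v-u^*)\ge\Phi(u^*).$$

*Proof.* For $w$ on the path, put $w'=2v-w$. Outside $\mathcal P$ we have $w_e'=w_e$. On $\mathcal P$ we have $0\le v_e\le w_e$, so $|w_e'|\le w_e$. In particular $w'$ is a valid message vector.

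We first compare gaps. By (1), the derivative of $f_e^{-1}$ is even and increases with the absolute value of its argument. Since $v_e\ge0$ on $\mathcal P$, it follows that $\nu_e(w)+\nu_e(w')\ge2\nu_e(v)$ for every $e$. As $C_e$ is affine,

$$\gamma_e(w)+\gamma_e(w')\le2\gamma_e(v)\le0 .$$

If $w_e>v_e$, then $\gamma_e(w)\ge0$. If $w_e=v_e$, then $\gamma_e(w')\le\gamma_e(v)\le0$ because $w'\le v$. In both cases,

$$
\gamma_e(w')\le-\gamma_e(w)^+ .\tag{8}
$$

So every $w'$ is a supersolution.

Next we claim that

$$
-\rho_e(w')\ge\rho_e(w)\qquad\text{whenever }\bar e\in\mathcal P.\tag{9}
$$

If $\gamma_e(w)\le0$, this follows from the signs of the two sides. Otherwise $w_e<T_e(w)\le u_e^*$, so $e\in\mathcal P$ as well. Put

$$A=\nu_e(w)+w_{\bar e},\qquad A'=\nu_e(w')+w'_{\bar e}.$$

Both $e$ and $\bar e$ lie in $\mathcal P$, so $|A'|\le A$. Hence $|A'-z|\le A+z$ for $z\ge0$. By (7) and (8),

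$$
-\rho_e(w')\ge\int_0^{\gamma_e(w)}\operatorname{sech}^2(A'-z)\,dz\ge\int_0^{\gamma_e(w)}\operatorname{sech}^2(A+z)\,dz=\rho_e(w).
$$

Finally, integrate (9) along the path, on which $dw'=-dw$ and $dw\ge0$:

$$
\Phi(2v-u^*)-\Phi(v)=-\int\sum_e\rho_e(w')\,dw_{\bar e}\ \ge\ \int\sum_e\rho_e(w)\,dw_{\bar e}=\Phi(u^*)-\Phi(v).\qquad∎
$$

To produce rising paths we use the *order interval trichotomy* of Dancer and Hess (1991). Let $a\le c$ be distinct fixed points of a continuous map $M:[a,c]\to[a,c]$ in Euclidean space. Suppose that $z\le z'$ and $z\ne z'$ imply $M(z)\le M(z')$ and $M(z)\ne M(z')$. If $M$ has no third fixed point, then it has a monotone orbit $(w_k)_{k\in\mathbb Z}$ whose limits as $k\to\pm\infty$ are $a$ and $c$, in one order or the other.

**Lemma 6 (No Barrier).** *Let $u^*$ be an optimal fixed point with no other optimal fixed point below it. Then $u^*$ is the only supersolution in $[u^*\wedge0,\;u^*]$.*

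*Proof.* Lemma 4 and the choice of $u^*$ give

$$
\Phi(w)<\Phi(u^*)\quad\text{for every supersolution }w\le u^*,\ w\ne u^*.\tag{10}
$$

Suppose the box contains another supersolution. The monotone map $\tilde T=\ell\vee T$ preserves the box. Iterating it downward from that supersolution shows that

$$\mathcal A=\{v\in[\ell,u^*]:\tilde T(v)=v,\ v\ne u^*\}$$

is nonempty. Every element of $\mathcal A$ is a supersolution. We will find a rising path from one of them.

**Case 1: some $v\in\mathcal A$ is positive throughout $\mathcal P$.** For $e\in\mathcal P$ we have $T_e(v)=v_e>0$. So $C_e$ is positive on the segment from $v$ to $u^*$. On that segment, $T_e(w)-w_e$ is concave and vanishes at both ends. It is thus nonnegative, and the segment is a rising path.

**Case 2: every $v\in\mathcal A$ has a zero coordinate in $\mathcal P$.** Then $\mathcal A$ is compact. Choose $v\in\mathcal A$ maximizing $\sum_ev_e$, and apply the trichotomy to $M=(\mathrm{id}+\tilde T)/2$ on $[v,u^*]$. Join consecutive points of the resulting orbit by segments.

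If the orbit decreases from $u^*$ to $v$, monotonicity gives $M(w)\le w$ on each segment. Hence $T(w)\le\tilde T(w)\le w$. Lemma 4 then yields $\Phi(v)\ge\Phi(u^*)$, contrary to (10).

So the orbit increases from $v$ to $u^*$, and $\tilde T(w)\ge w$ on each segment. When $w_e>v_e\ge\ell_e$, this means $T_e(w)\ge w_e$. We again have a rising path.

In both cases, Lemma 5 provides a supersolution $2v-u^*\le v$ that violates (10). ∎

### 5.3 Reaching the Optimum

Two more lemmas are proved in the supplementary material. Running times count arithmetic operations and evaluations of elementary functions.

**Lemma 7 (Ordered Optima).** *If $t<t'$, then every entry of $\nu^{t'}-\nu^t$ and of $b^{t'}-b^t$ is at least $t'-t$. This holds for any choice of the two optimal fixed points.*

**Lemma 8 (Targets from Graph Cuts).** *A vector $\hat u$ with $u^{-\delta}\le\hat u\le u^\delta$ can be computed in time polynomial in $n$, $R$ and $1/\delta$.*

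Our second main result follows.

**Theorem 2 (Optimality with Fixed Evidence).** *On every attractive Ising model, with arbitrary fields, Algorithm 2 has the following properties.*

1. *Phase 1 makes at most $2m(R/\delta+1)$ message updates. Its schedule and damping are computed in time polynomial in $n$, $R$ and $1/\delta$.*
2. *From the end of Phase 1 onward, $u^{-\delta}\le u\le u^\delta$.*
3. *If the optimal fixed point is unique, then for all sufficiently small $\delta$, Phase 2 converges to it.*

*Proof.* (1) Each $\nu_e$ moves monotonically from $0$ toward a target in $[-R,R]$. Every update either reaches the target or moves $\nu_e$ by at least $\delta$. Lemma 8 bounds the remaining work.

(2) Let $u$ be the messages at the end of Phase 1, and put $v=u\wedge u^{-\delta}$. Each $u_e$ lies between $0$ and $\hat u_e$, so

$$u^{-\delta}\wedge0\le v\le u^{-\delta}.$$

We check that $v$ is a supersolution for the fields $h-\delta$. If $v_e=u_e^{-\delta}$, the required inequality follows from monotonicity. Otherwise $v_e=u_e<\hat u_e$, and the stopping rule gives

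$$C_e(v)-\delta\le C_e(u)-\delta<\nu_e(v).$$

Lemma 6 now shows that $v=u^{-\delta}$, that is, $u\ge u^{-\delta}$. Negating all spins gives $u\le u^\delta$. Phase 2 preserves both bounds, because $T(u^{-\delta})\ge u^{-\delta}$ and $T(u^\delta)\le u^\delta$.

(3) Let $u^*$ be the unique optimum, with means $y^*$. Since $F$ is analytic, the gradient inequality of Łojasiewicz (1963) gives constants $K,\vartheta>0$ such that

$$|F(y)-F(y^*)|^{\vartheta}\le K\|\nabla F(y)\|$$

near $y^*$. Every nearby stationary point is therefore optimal, so $u^*$ is an isolated fixed point.

By compactness and uniqueness, $u^{\pm\delta}\to u^*$ as $\delta\to0$. For small $\delta$, then, $u^*$ is the only fixed point in $[u^{-\delta},u^\delta]$. Strict BP started at either corner converges monotonically to it, and these two runs enclose Phase 2. ∎

## 6 Convergence Guarantees and Limits

Near a tie between two minima, $\delta$ must be small enough to separate them. For most uniform shifts of the field, an inverse polynomial tolerance already gives any inverse polynomial accuracy.

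**Corollary 1.** *Run Algorithm 2, with $\delta\le1/2$, on an attractive model with fields $h+t$, where $|t|\le1/2$. The optimum is unique for all but countably many $t$. Outside a set of $t$ of measure at most $8mR\delta/\epsilon$, every message is within $\epsilon$ of its optimal value from the end of Phase 1 onward.*

*Proof.* By Lemma 7, each $\nu_e^t$ is monotone in $t$, and nonuniqueness forces a jump in one of them. Monotonicity also gives

$$\int_{-1/2}^{1/2}\sum_e\big(\nu_e^{t+\delta}-\nu_e^{t-\delta}\big)\,dt\le 2m\cdot2\delta\cdot2R .$$

Apply Markov's inequality and Theorem 2, recalling that $f_e$ is a contraction. ∎

The reflection principle also locates the optimum without any scheduler.

**Corollary 2.** *Suppose an attractive model has a unique optimal fixed point $u^*$. Starting from zero with $g=h$, the iteration $u\leftarrow T(u)\vee0$ converges to an upper bound on $u^*$, and $u\leftarrow T(u)\wedge0$ converges to a lower bound.*

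*Proof.* The first iteration increases to a nonnegative supersolution $w$. Then $w\wedge u^*$ is a supersolution in $[u^*\wedge0,u^*]$, and Lemma 6 gives $w\ge u^*$. The second claim is symmetric. ∎

Finally, the restriction to two labels is needed. The reason is the known first-order transition of the Potts model (see Dembo, Montanari, Sly & Sun, 2014). The supplementary material verifies the following small instance.

**Proposition 1.** *There is a three-label ferromagnetic Potts model on $K_4$ such that, for all sufficiently weak unary potentials, no schedule or damping takes BP from uniform messages to a global Bethe optimum.*

## 7 Related Work

The question of what scheduling and damping can achieve comes from Tarlow et al. (2011), as does the plan of a controlled phase followed by unmodified message passing. Their result concerns max-product on binary submodular energies. Chertkov (2008) studies exactness of the Bethe optimum for the same models at zero temperature.

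At positive temperature, the closest results are those of Dembo and Montanari (2010) and Koehler (2019). Both require positive couplings and fields of one sign. Under those assumptions they need no scheduler, and Koehler obtains dimension-free rates. Lemma 3 adapts the concavity argument used in that work, and Lemma 4 uses Koehler's analysis of $\Phi$ on monotone trajectories. Theorem 2 removes the sign condition on the fields, and Theorem 1 removes both sign conditions. We are not aware of an earlier form of Lemmas 5 and 6.

Korč, Kolmogorov and Lampert (2012) and Weller and Jebara (2014) approximately minimize the Bethe free energy of attractive models by discretization and graph cuts. Lemma 8 builds on their method, but needs control of the messages as well as the objective value. We do not claim a faster way to compute that value. The message bounds of Mooij and Kappen (2007) enclose all fixed points, whereas those of Corollary 2 can exclude stable suboptimal ones.

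Convergent alternatives to BP (Welling & Teh, 2001; Yuille, 2002; Shin, 2012) change the update rule and seek stationary points. Residual scheduling (Elidan, McGraw & Koller, 2006) keeps the rule, but has no guarantee of global optimality. The instability found by Heskes (2002) concerns uniform damping, so it is consistent with Theorem 1, which makes no stability assumption.

## 8 Conclusions

On a connected Ising model with a nonzero field, the sum-product rule can always reach a global Bethe optimum from uniform messages. For attractive models with a unique optimum, it can do so with the evidence fixed, guided by graph cuts and finished by undamped BP.

Two questions remain open. We do not know whether the optimum of a frustrated model is reachable with fixed evidence, since Lemma 4 depends on monotonicity. We also do not know whether a purely local rule can replace the graph cuts in Algorithm 2.

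## A Supplementary Material

Write $F_t(y)=F(y)-t\sum_iy_i$ for the free energy with fields $h+t$.

**Proof of Lemma 7.** Let $y$ minimize $F_t$ and let $y'$ minimize $F_{t'}$. Submodularity and the optimality of $y'$ give $F_{t'}(y\wedge y')\le F_{t'}(y)$. Therefore

$$F_t(y\wedge y')\le F_t(y)-(t'-t)\sum_i(y_i-y_i')^+,$$

and so $y\le y'$. Writing $\Delta$ for the value at $t'$ minus the value at $t$, we have $\Delta b\ge0$.

Suppose $\Delta u_{i\to j}<0$. Since $0<f_e'<1$, we get $\Delta\nu_{i\to j}<\Delta u_{i\to j}$. By (2), $\Delta u_{j\to i}=\Delta b_i-\Delta\nu_{i\to j}>0$, and hence $\Delta\nu_{j\to i}>\Delta u_{j\to i}$. Using (2) again,

$$\Delta b_j=\Delta\nu_{j\to i}+\Delta u_{i\to j}>\Delta u_{j\to i}+\Delta\nu_{i\to j}=\Delta b_i .$$

So the edges with $\Delta u<0$ contain no directed cycle. But the fixed point equation

$$
\Delta\nu_{i\to j}=(t'-t)+\sum_{k\ne j}\Delta u_{k\to i}\tag{11}
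$$

shows that each such edge has a predecessor of the same kind. There are therefore none, and $\Delta u\ge0$. Equation (11) and the corresponding formula for $\Delta b_i$ give the stated margins. ∎

**Proof of Lemma 8.** Recovering messages from beliefs through (2) is badly conditioned when $q_{ij}$ is small. We show that, for most field shifts, the affected edges form a forest, on which BP can recover them directly.

*Step 1: beliefs.* Let $s>0$ and $[t-s,t+s]\subseteq[-1,1]$. Put $r=s/(n+1)$. Take a uniform grid on $[-R,R]$, including its endpoints, with spacing $\eta\le r^2/(110R)$.

Let $\hat b$ minimize $F_t(\tanh b)$ over vectors with entries in this grid, and put $\hat y=\tanh\hat b$. This is a sum of unary and submodular pairwise functions of ordered labels, so one graph cut of polynomial size minimizes it (Schlesinger & Flach, 2006). We claim that

$$
b^{t-s}\le\hat b\le b^{t+s}.\tag{12}
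$$

For $1\le k\le n+1$, let $S_k=\{i:b_i^{t-kr}>\hat b_i\}$. These sets decrease with $k$, by Lemma 7. Suppose $k\le n$ and $S_k\neq\emptyset$. Write $b=b^{t-kr}$ and $y=\tanh b$. Submodularity and the optimality of $y$ for $F_{t-kr}$ give

$$
F_t(\hat y\vee y)-F_t(\hat y)\le F_t(y)-F_t(\hat y\wedge y)\le-r\sum_{i\in S_k}(y_i-\hat y_i).
$$

By (4), $|\partial F_t/\partial y_i|\le2R$ when $b\in[-R,R]^n$. Round $\hat b\vee b$ down to the grid and use the optimality of $\hat b$. It follows that some $i\in S_k$ satisfies

$$
r(\tanh b_i-\tanh\hat b_i)\le2R\big(\tanh b_i-\tanh(b_i-\eta)\big).
$$

The function $\log\operatorname{sech}^2$ is 2-Lipschitz. If $b_i-\hat b_i\ge r$, the last inequality would imply $r^2e^{-2}\le2R\eta e^2$, contrary to the choice of $\eta$. So $b_i-\hat b_i<r$, and Lemma 7 gives $i\notin S_{k+1}$.

The sets thus shrink strictly until they are empty, and $S_{n+1}=\emptyset$. This is the lower bound in (12). The upper bound is symmetric.

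*Step 2: good shifts.* Set

$$\tau=\frac{\delta}{48mR},\qquad N=\Big\lceil\frac{384\,mR}{\tau^2}\Big\rceil,\qquad s=\frac{\delta}{2N}.$$

Divide $[-\delta/2,\delta/2]$ into $N$ intervals $[t-s,t+s]$. Give each the weight

$$W=\sum_e\big(\nu_e^{t+s}-\nu_e^{t-s}\big).$$

The weights are nonnegative and sum to at most $4mR$. Call an interval *good* if $W\le12mR/N$. At least two thirds of the intervals are good. On a good interval, (2) and (12) give

$$
\|\hat b-b^t\|_\infty\le W,\qquad W\le\frac{\tau^2}{32},\qquad W\le\frac{s}{2\tau}.\tag{13}
$$

*Step 3: messages.* For each interval, solve (2) at $\hat b$, which takes one quadratic equation per edge. Call an edge *stiff* if $q_{ij}<\tau$ there, and *loose* otherwise.

Consider a good interval. By (3) and $|f_e''|\le2$,

$$|d\nu_e|\le\frac{2\|db\|_\infty}{q_{ij}},\qquad |d(q_{ij}^2)|\le16\|db\|_\infty .$$

Along the segment from $\hat b$ to $b^t$, the quantity $q_{ij}^2$ thus changes by at most $\tau^2/2$. This has two consequences.

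- On a loose edge, $q_{ij}\ge\tau/2$ throughout the segment. The computed $\nu_e$ is therefore within $4W/\tau$ of $\nu_e^t$.
- On a stiff edge, $q_{ij}\le2\tau$ at $b^t$. In both directions, then, $f_e'\ge1-2\tau-2W\ge1-3\tau$ on $[\nu_e^{t-s},\nu_e^{t+s}]$.

Suppose the stiff edges contain a cycle, and write $\Delta\nu=\nu^{t+s}-\nu^{t-s}$. By (11), consecutive directed edges $e,e'$ of the cycle satisfy

$$\Delta\nu_{e'}\ge2s+(1-3\tau)\Delta\nu_e .$$

Averaging around the cycle gives $2s\le3\tau W$, which contradicts (13). So the stiff edges form a forest.

Hold the loose messages at their computed values, and solve the BP equations on this forest with fields $h+t$. Every $f_e$ is 1-Lipschitz, and each loose message enters a given forest computation at most once. All resulting values $\nu_e$ are thus within $8mW/\tau\le\delta/2$ of $\nu_e^t$. Since $|t|\le\delta/2$, Lemma 7 places this candidate in $[\nu^{-\delta},\nu^\delta]$.

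Compute a candidate for every interval, using the zero vector if the stiff edges contain a cycle. A majority of the candidates lie in $[\nu^{-\delta},\nu^\delta]$, so their coordinatewise median does too. Applying $f_e$ gives $\hat u$. The number of intervals and the grid sizes are polynomial in $n$, $R$ and $1/\delta$. ∎

**Proof of Proposition 1.** Give each edge of $K_4$ weight $w$ when its labels agree and weight $1$ otherwise.

At $w=4$, with no unary potentials, the variable-to-factor messages $(4,1,1)$ form a fixed point. Its Bethe partition function is $7290^4/90^6=72.9^2$. The uniform fixed point has value $648^4/18^6=72^2$. By continuity, we can fix $w<4$ close to $4$ for which the uniform fixed point is strictly suboptimal.

Represent each message by its logarithm, normalized to sum to zero. At the uniform point, the linearized update is $\kappa=(w-1)/(w+2)<1/2$ times the sum of the unary message and the two incoming messages. Suppose all edge messages have Euclidean norm at most $r$, and all unary potentials have norm at most $r^2$. Then every proposal for an edge has norm at most $2\kappa r+O(r^2)$, which is less than $r$ for small $r$.

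Sufficiently small balls are convex in both logarithmic and probability coordinates. So every scheduled and damped run stays in these balls. As $r\to0$, the free energy of any fixed point inside them tends to the uniform value, while the global minimum stays bounded away from it. For small $r$, no such fixed point is optimal. ∎
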